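# Learning to signal in routing games with an unknown prior: square-root regret from noisy traffic counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A traffic information system (TIS) sends public signals to drivers whose common prior it does not know, and it sees only noisy edge counts of the resulting Wardrop equilibria. We bound the cost it gives up over $T$ days against a TIS that knows the prior and signals optimally every day. We treat single origin–destination networks with known, continuous, strictly increasing costs and a Lipschitz objective. The prior is fixed and lies in a known convex set of dimension $d$ with bounded likelihood ratios. The network, the costs and the true distribution of the state may change arbitrarily between days, provided the TIS is told. We construct a policy with regret $O\big((\sigma\sqrt T+1)\log(T/\omega)\big)$, where $\sigma$ is the sub-Gaussian noise level and $\omega$ measures how flat the costs are. For affine and BPR costs the logarithm is $O(\log T)$. The constant is polynomial in $d$, the number of edges and the likelihood-ratio bound, and no identifiability or margin condition is needed. A lower bound of order $\sigma\sqrt{dT}$ shows that the dependence on $T$ and $\sigma$ is optimal up to the logarithm. We do not claim that the policy is computationally efficient.

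## I. Introduction

A navigation service can lower congestion by choosing what it tells drivers about the roads. The best choice depends on what drivers believed beforehand, which the service cannot observe. Verbree and Cherukuri [1] showed that the traffic itself can reveal this prior. If two states have different equilibria and flows are measured exactly, finitely many adjustments of a public signalling scheme determine it.

The reason to learn the prior, however, is to reduce travel time, and experiments cost travel time. Sensors are noisy, and today's demand and roadworks need not recur tomorrow. The authors of [1] leave open both noisy observations and the balance between learning and social cost. This paper addresses the two together. We show that a TIS can perform almost as well as if it knew the prior, even when the games it faces do not allow the prior to be identified.

#### Literature review

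Bayesian persuasion originates in [2], and [3] allows the sender and the receiver to have different priors. Signalling in routing games with a known prior is studied in [4]–[6]. For drivers with other beliefs, [7] designs recommendations that are robust to a set of priors. The work [8] learns a logistic compliance model within an approximate dynamic program.

The closest regret guarantees are those of Li and Lin. They obtain $\Theta(\log T)$ regret for an unknown prior [9], and $O(\log^2T)$ for a strategic receiver with a subjective prior [10]. Their game is fixed, and a single receiver takes one of finitely many actions, which is observed exactly. Their algorithms estimate the whole prior before optimizing, and their bounds depend on payoff margins. Other work learns a receiver's bias [11], the true distribution [12], or that distribution together with the receiver's utility [13]. We know of no regret bound for an unknown prior when the response is a noisily observed network equilibrium.

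Several of our tools are borrowed. Optimism over least-squares confidence sets follows [14]. Measuring progress by volume rests on [15] and appears in convex bandits [16], contextual search [17] and toll learning [18]. Our maximal simplex is a barycentric spanner [19]. The cycle argument of Lemma III.1 comes from sensitivity and proximity theory for convex network flows [20], [21]. To our knowledge, Lemma III.3 and the scheme of Section III-B are new.

#### Setup and contributions

We use the model of [1], with a fixed common prior, public signals and strictly increasing costs. We add a Lipschitz objective, sub-Gaussian noise, and a known convex set of possible priors with bounded likelihood ratios. The results are as follows.

1. The beliefs whose equilibria lie near a given flow form an approximately convex set. The loss is a factor equal to the number of edges, whatever the costs are (Lemma III.3).
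2. Appending a geometric random integer to each signal bounds the regret of a scheme by the prediction errors of two central candidate priors (Proposition III.5).
3. These facts give a policy with regret $O((\sigma\sqrt T+1)\log(T/\omega))$ for every sequence of announced games (Theorem III.7).
4. On a five-edge network with Gaussian noise and $T\ge64d\sigma^2$, every policy has worst-case regret at least $\sigma\sqrt{dT}/30$ (Theorem IV.1).

#### Organization

Section II states the problem. Section III constructs and analyses the policy. Section IV gives the lower bound and two extensions, and Section V concludes.

**Notation:** $\Delta$ is the probability simplex in $\mathbb R^m$ and $\mathbb 1$ is the vector of ones. Products $u\circ v$ and powers $u^j$ of vectors are taken entrywise. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. Logarithms are natural.

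## II. Model and problem statement

There are $m$ states, indexed by $s$. An *instance* consists of the following data.

- A directed graph with at most $n$ edges, in which one unit of traffic travels from an origin to a destination along acyclic paths. Every edge lies on such a path. The set of feasible edge flows is $X$.
- Continuous, strictly increasing costs $C_e^s:[0,1]\to\mathbb R_{\ge0}$, one for each edge and state. Their largest value is $C_{\max}$.
- A true distribution $\pi\in\Delta$ of the state.
- Objectives $S_s:X\to\mathbb R$ with $|S_s(x)-S_s(x')|\le L\|x-x'\|$.

Total travel time, $S_s(x)=\sum_ex_eC_e^s(x_e)$, is such an objective whenever the costs are Lipschitz.

For nonzero $w\in\mathbb R^m_{\ge0}$, put $C^w=\sum_sw_sC^s$. A *Wardrop equilibrium* for $w$ uses only paths that are shortest under $C^w$. Its edge flow exists and is unique [22], and we denote it by $F(w)$. Rescaling $w$ does not change $F(w)$.

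A *signalling scheme* $\Phi$ is a finite list of nonzero vectors $\phi^u\in\mathbb R^m_{\ge0}$ with sum $\mathbb 1$. In state $s$, all drivers receive signal $u$ with probability $\phi^u_s$. If their prior is $y$, their posterior is proportional to $\phi^u\circ y$. The expected cost and its optimal value are therefore
$$
J(\Phi,y)=\sum_u\sum_s\pi_s\,\phi_s^u\,S_s\big(F(\phi^u\circ y)\big),\qquad J^*(y)=\inf_\Phi J(\Phi,y).
$$

The drivers' prior $q$ is fixed and unknown. The TIS knows a compact convex set $Q\subset\Delta$ of positive vectors that contains $q$. Let $d\ge1$ be the dimension of $Q$, and let
$$
B=\max_s\ \max_{y,y'\in Q}\ y_s/y'_s .
$$
If the TIS knows only that $q_s\ge\gamma$ for all $s$, where $0<\gamma<1/m$, then $d=m-1$ and $B\le1/\gamma$.

Fix a horizon $T\ge2$. On day $t$ an instance is announced to the TIS. It may depend arbitrarily on the past. The TIS commits to a scheme $\Phi_t$, and then the state and the signal are drawn. If $\phi_t$ is the vector of the signal sent, the flow is $x_t=F(\phi_t\circ q)$, computed in that day's instance. The TIS observes $Y_t=x_t+\xi_t$. Conditionally on everything before the measurement, the noise satisfies
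$$
\mathbb E\,e^{\langle\lambda,\xi_t\rangle}\le e^{\sigma^2\|\lambda\|_2^2/2}\qquad\text{for all }\lambda. \tag{1}
$$

**Definition II.1** *(Regret):* Let $J_t$ and $J_t^*$ refer to the instance of day $t$. The regret of a policy is
$$
R_T=\mathbb E\sum_{t=1}^T\big[J_t(\Phi_t,q)-J_t^*(q)\big].
$$

Put $\varepsilon=1/(n^2T)$. We assume that the TIS knows $n$, $L$, $\sigma$, $T$, and a number $\omega\in(0,1]$ such that every instance satisfies
$$
C_e^s(x+\varepsilon/n)-C_e^s(x)\ge\omega\,C_{\max}\qquad\text{for all }e,\ s\text{ and }x\in[0,1-\varepsilon/n]. \tag{2}
$$
Such a number exists for any finite family of instances, and only its logarithm will matter. Consider, for example, costs $\alpha_0+\alpha_1x^p$ with $\alpha_1\ge\underline\alpha\,C_{\max}$ and $1\le p\le\bar p$. These include affine and Bureau of Public Roads (BPR) costs. For them one can take $\omega=\underline\alpha\,(n^3T)^{-\bar p}$.

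### A. Main idea and motivating example

**Example II.2** *(A wrong estimate that the flows never contradict):* Take the Wheatstone network with origin $O$, destination $D$ and inner nodes $U,V$. Edges $OU$ and $VD$ cost $5x$, and edges $OV$ and $UD$ cost $x+3$. The bridge $UV$ costs $x+h_s$, where $h_0=2$ and $h_1=0$.

Suppose the bridge carries $\beta$ and the two outer paths share the rest equally. Each outer path then costs $6+2\beta$, and the bridge path costs $5+6\beta+h_s$. If $p_0$ is the posterior probability of state $0$, the equilibrium and its total travel time are
$$
\beta=\tfrac14(1-2p_0)_+,\qquad S_s=6+(1+h_s)\beta+4\beta^2. \tag{3}
$$

Let $\pi=(\frac12,\frac12)$ and $\nu=q_1/q_0\in[2,3]$. The proof of Theorem IV.1 shows that the signals $(\phi_0,\phi_1)=(1,1/\nu)$ and $(0,1-1/\nu)$ form an optimal scheme.

Now suppose the TIS uses this scheme with an estimate $\hat\nu>\nu$. The bridge flows are $0$ and $\frac14$, exactly as it predicts. Yet it loses $\frac14(1/\nu-1/\hat\nu)$ every day. •

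The usual remedy is optimism, which means acting on the most favourable prior not yet refuted. But that prior may lie at the edge of the candidate set, so refuting it may remove very little. We will modify the optimistic scheme so that any sustained loss refutes a prior near the *centre* of the candidate set.

## III. Signalling without the prior: General case

In Sections III-A and III-B we fix one instance.

### A. Beliefs with nearby equilibria

**Lemma III.1** *(A separating cycle):* Let $x=F(w)$, $x^0\in X$ and $r\ge0$, and suppose $\|x-x^0\|>nr$. Then there is a vector $\chi\ne0$ such that:

- (a) $\operatorname{sign}(\chi_e)\,(x_e-x^0_e)>r$ whenever $\chi_e\neq0$;
- (b) $\langle C^w(x),\chi\rangle\le0$;
- (c) $\langle C^{w'}(x'),\chi\rangle\ge0$ whenever $x'=F(w')$ and $\|x'-x^0\|\le r$.

*Proof.* The difference $x-x^0$ is a circulation. By flow decomposition [23, Sec. 3.5], it is a sum of at most $n$ terms $\mu\chi$. In each term $\mu>0$, and $\chi$ is the signed incidence vector of a cycle whose nonzero entries agree in sign with $x-x^0$. Some term has $\mu>r$, and its cycle satisfies (a).

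At any equilibrium, label each node by its distance from the origin. The cost of an edge is at least the increase in label along it. Equality holds if the edge carries flow, because it then lies on a shortest path. Label increases sum to zero around a cycle. Hence a signed cycle has nonnegative cost if all its backward edges carry flow.

If $\chi_e>0$, then $x_e>0$ by (a). Applying the last observation to $-\chi$ at $x$ gives (b). If $\chi_e<0$, then $x'_e\ge x_e^0-r>x_e\ge0$. Applying it to $\chi$ at $x'$ gives (c). ∎

From now on, let $a=\omega/(2B)$.

**Lemma III.2** *(Close priors give close flows):* Let $y,y'\in Q$ with $y'-y\in a(Q-Q)$. Then $\|F(\phi\circ y)-F(\phi\circ y')\|\le\varepsilon$ for every nonzero $\phi\ge0$.

*Proof.* We have $|y'_s-y_s|\le aBy_s=\omega y_s/2$. The normalized posteriors $p,p'$ therefore satisfy
$$
p'\ge\frac{1-\omega/2}{1+\omega/2}\,p\ge(1-\omega)p .
$$
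So their total variation distance is at most $\omega$, and $|C^p_e-C^{p'}_e|\le\omega C_{\max}$ pointwise.

Let $x=F(p)$ and $x'=F(p')$, and suppose $\|x-x'\|>\varepsilon$. Apply Lemma III.1 with $x^0=x'$ and $r=\varepsilon/n$. Parts (b) and (c) give $\langle C^p(x)-C^{p'}(x'),\chi\rangle\le0$. By (a), (2) and strict monotonicity, every term of this inner product with $\chi_e\ne0$ is positive. This is a contradiction. ∎

It is shown in [1, Sec. III-A] that the beliefs inducing one given flow form a convex set. The next lemma is a stable version of that fact.

**Lemma III.3** *(Approximate convexity):* Let $x^0\in X$, and suppose $\|F(w^i)-x^0\|\le r$ for finitely many vectors $w^i$. Then every convex combination $w$ of the $w^i$ satisfies $\|F(w)-x^0\|\le nr$.

*Proof.* Let $x=F(w)$ and $x^i=F(w^i)$. If the claim fails, take $\chi$ from Lemma III.1. By (a), $x_e-x_e^i$ has the sign of $\chi_e$ whenever $\chi_e\neq0$. Strict monotonicity and (c) then give
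$$
\langle C^{w^i}(x),\chi\rangle>\langle C^{w^i}(x^i),\chi\rangle\ge0\qquad\text{for every }i .
$$
Since $C^w$ is linear in $w$, we obtain $\langle C^w(x),\chi\rangle>0$. This contradicts (b). ∎

### B. A scheme that exposes its own regret

Let $N=2(d+1)^2$ and $k=\lceil NB\log(1/\varepsilon)\rceil$. In the following definition, $y$ will be the optimistic prior and $c$ a central one.

**Definition III.4** *(Ladder):* Given a scheme $\Psi=(\psi^u)$ and priors $y,c\in Q$, set
$$
z=c+\frac{y-c}{N},\qquad \rho_s=\Big(1-\frac1N\Big)\frac{c_s}{z_s}.
$$
The *ladder* of $(\Psi,y,c)$ consists of the signals
$$
\phi^{u,j}=\psi^u\circ(\mathbb 1-\rho)\circ\rho^j,\qquad 0\le j<k,
$$
together with one further signal $\rho^k$.

Since $z\in Q$, we have
$$
1-\rho_s=\frac{y_s}{Nz_s}\ge\frac1{NB}. \tag{4}
$$
Thus $0<\rho_s<1$ and $\rho_s^k\le\varepsilon$. The signals sum to $\mathbb 1$, so the ladder is a scheme. To implement it, the TIS draws $u$ as under $\Psi$ and appends a geometric integer $j$ whose parameter depends on the state. All outcomes with $j\ge k$ are merged.

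**Proposition III.5** *(Ladder inequality):* Let $\Phi$ be the ladder of $(\Psi,y,c)$. For $q\in Q$, define
$$
g(\phi)=\max_{v\in\{c,z\}}\|F(\phi\circ v)-F(\phi\circ q)\|.
$$
Then
$$
J(\Phi,q)\le J(\Psi,y)+2LNB\sum_{\phi\in\Phi}\langle\pi,\phi\rangle\,g(\phi)+L\varepsilon . \tag{5}
$$

*Proof.* Fix $u$, and let $x^j=F(\psi^u\circ y\circ\rho^j)$. Thus $x^0$ is the flow that $\psi^u$ induces under the prior $y$. By (4) and the definition of $\rho$,
$$
\phi^{u,j}\circ z=\frac{\psi^u\circ y\circ\rho^j}{N},\qquad
\phi^{u,j}\circ c=\frac{\psi^u\circ y\circ\rho^{j+1}}{N-1}.
$$
So on rung $j$ the prior $z$ predicts the flow $x^j$, while $c$ predicts $x^{j+1}$.

Write $g_j=g(\phi^{u,j})$ and $\tilde x^j=F(\phi^{u,j}\circ q)$. Both $x^j$ and $x^{j+1}$ lie within $g_j$ of $\tilde x^j$. Descending the ladder gives
$$
\|\tilde x^j-x^0\|\le2\sum_{i\le j}g_i .
$$
By (4), we also have $\sum_{j\ge i}\phi_s^{u,j}\le\psi_s^u\rho_s^i\le NB\,\phi_s^{u,i}$. Exchanging the order of summation yields
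$$
\sum_{j<k}\phi_s^{u,j}\big[S_s(\tilde x^j)-S_s(x^0)\big]\le2LNB\sum_{i<k}\phi_s^{u,i}g_i .
$$
The remaining mass $\psi_s^u\rho_s^k$ goes to the merged signal. Any two flows are within distance $1$, so this mass adds at most $L\varepsilon\psi_s^u$. Summing over $u$ and averaging over $s$ with weights $\pi_s$ proves (5). ∎

Inequality (5) compares the true cost with the cost promised by $y$, however far $y$ is from the centre. Its error term involves only predictions of $c$ and $z$, averaged over the signals actually sent.

### C. Designing the policy

We choose $c$ so that $c$ and every possible $z$ lie in one small central simplex. Volumes below are $d$-dimensional.

**Lemma III.6** *(Test points):* Every compact convex set $K$ of dimension $d$ contains points $v^0,\dots,v^d$ and $c$ such that:

- (i) $c+(y-c)/N\in\operatorname{conv}\{v^0,\dots,v^d\}$ for every $y\in K$;
- (ii) if a compact convex set $K'\subset K$ misses some $v^i$, then $\operatorname{vol}K'\le(1-e^{-2})\operatorname{vol}K$.

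*Proof.* Let $p^0,\dots,p^d$ span a simplex of maximal volume in $K$, with barycentric coordinates $\lambda_i$. Replacing $p^i$ by $y$ multiplies the volume by $|\lambda_i(y)|$. Hence $|\lambda_i|\le1$ on $K$. Let $o$ be the centroid of $K$, put $v^i=(d\,o+p^i)/(d+1)$, and let $c$ be the average of the $v^i$.

The simplex spanned by the $v^i$ is a copy of the first one, scaled by $1/(d+1)$. In it, the $i$-th barycentric coordinate of $c+(y-c)/N$ is
$$
\frac1{d+1}+\frac{d+1}N\big(\lambda_i(y)-\lambda_i(c)\big)\ge\frac1{d+1}-\frac{2(d+1)}N=0 .
$$
This proves (i).

The point $v^i$ is the centroid of $K_i=(dK+p^i)/(d+1)\subset K$. The volume of $K_i$ is $(d/(d+1))^d\operatorname{vol}K\ge e^{-1}\operatorname{vol}K$. If $v^i\notin K'$, some closed half-space contains $v^i$ and is disjoint from $K'$. By Grünbaum's theorem [15], a half-space containing the centroid of a convex body contains at least $1/e$ of its volume. Applying this to $K_i$ proves (ii). ∎

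The set $Q-Q$ is the unit ball of a norm on its span. Let $\mathcal N\subset Q$ be a maximal set whose pairwise distances in this norm exceed $a$. Comparing volumes gives $|\mathcal N|\le(3/a)^d$. By maximality, some $y^*\in\mathcal N$ satisfies $y^*-q\in a(Q-Q)$.

For nonempty $\mathcal C\subset\mathcal N$, define
$$
K(\mathcal C)=(1-a)\operatorname{conv}\mathcal C+aQ .
$$
This set contains $\mathcal C$, lies in $Q$, and has volume at least $a^d\operatorname{vol}Q$. Finally, set
$$
\Lambda=\log\frac{12BT}{\omega},\qquad \kappa=4\sigma^2d\Lambda,\qquad b=2\kappa+2nT\varepsilon^2 .
$$
Let $F_t(y)=F(\phi_t\circ y)$ be the flow that $y$ predicts for the instance and signal of day $t$. Its accumulated squared error is $\ell_t(y)=\sum_{i\le t}\|Y_i-F_i(y)\|_2^2$.

> *[Informal description of Algorithm 1]:* The TIS keeps the candidate priors that fit the counts. Each day it finds the candidate promising the lowest cost and plays the ladder of a near-optimal scheme for that candidate. It recomputes the centre only when a test point leaves the enlarged hull of the candidates.

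**Algorithm 1: Optimistic ladder signalling**

Initialize $\mathcal C_0=\mathcal N$. For $t=1,\dots,T$:

1. If $t=1$, or some current test point is outside $K(\mathcal C_{t-1})$, start a new *epoch*. To do so, apply Lemma III.6 to $K(\mathcal C_{t-1})$ and obtain new points $v^0,\dots,v^d$ and $c$.
2. Observe the instance. Choose $y_t\in\mathcal C_{t-1}$ and a scheme $\Psi_t$ with $J_t(\Psi_t,y_t)\le\min_{y\in\mathcal C_{t-1}}J_t^*(y)+L\varepsilon$.
3. Commit to the ladder $\Phi_t$ of $(\Psi_t,y_t,c)$. Record $\phi_t$ and $Y_t$.
4. Set $\mathcal C_t=\{y\in\mathcal C_{t-1}:\ \ell_t(y)\le\min_{\mathcal C_{t-1}}\ell_t+b\}$.

**Theorem III.7** *(Regret of Algorithm 1):* Under the assumptions of Section II, for every $q\in Q$ and every sequence of instances,
$$
R_T\le60\,LB\,(d+1)^4\,\big(n\sigma\sqrt T+1\big)\,\log\frac{12BT}{\omega}.
$$

*Proof.* *Step 1: Surviving candidates predict well.* For $y\in\mathcal N$, put
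$$
V_t(y)=\sum_{i\le t}\|F_i(y)-x_i\|_2^2,\qquad Z_t(y)=\sum_{i\le t}\langle\xi_i,F_i(y)-x_i\rangle .
$$
Then $\ell_t(y)-\ell_t(q)=V_t(y)-2Z_t(y)$.

If $\sigma>0$, condition (1) makes both processes $\exp\big(\pm Z_t/(2\sigma^2)-V_t/(8\sigma^2)\big)$ nonnegative supermartingales starting at $1$. By Ville's maximal inequality, each of them ever exceeds $e^{d\Lambda}$ with probability at most $e^{-d\Lambda}$. Moreover, $2|\mathcal N|e^{-d\Lambda}\le1/T$. Hence, on an event $\mathcal G$ of probability at least $1-1/T$,
$$
\tfrac12V_t(y)-\kappa\le\ell_t(y)-\ell_t(q)\le\tfrac32V_t(y)+\kappa\qquad\text{for all }t\text{ and }y\in\mathcal N. \tag{6}
$$
If $\sigma=0$, the noise vanishes and (6) holds almost surely.

Lemma III.2 gives $V_t(y^*)\le nT\varepsilon^2$. On $\mathcal G$ we therefore have $\ell_t(y^*)-\ell_t(q)\le b-\kappa$, while $\ell_t(y)-\ell_t(q)\ge-\kappa$ for all $y\in\mathcal N$. So $y^*$ is never discarded. Every $y\in\mathcal C_t$ then satisfies $\ell_t(y)-\ell_t(q)\le2b-\kappa$, and (6) yields
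$$
V_t(y)\le4b\qquad\text{for all }y\in\mathcal C_t. \tag{7}
$$

*Step 2: There are few epochs.* The sets $\mathcal C_t$ are nonempty and nested. By Lemma III.6(ii), the volume of $K(\mathcal C_{t-1})$ is multiplied by at most $1-e^{-2}\le e^{-1/7}$ between the starts of consecutive epochs. This volume always lies between $a^d\operatorname{vol}Q$ and $\operatorname{vol}Q$. The number of epochs $I$ thus satisfies
$$
I\le1+7d\log(1/a)\le7d\Lambda .
$$

*Step 3: The central priors predict well within an epoch.* Work on $\mathcal G$, and consider an epoch consisting of the $T'$ days $t_0,\dots,t_1$. Let $z_t=c+(y_t-c)/N$ and
$$
g_t=\max\big\{\|F_t(c)-x_t\|,\ \|F_t(z_t)-x_t\|\big\}\le1 .
$$
Both $c$ and $y_t$ belong to $K(\mathcal C_{t_0-1})$. By Lemma III.6(i), $c$ and $z_t$ lie in the convex hull of the test points.

By line 1 of the algorithm, all test points belong to $K(\mathcal C_{t_1-1})$. By Carathéodory's theorem, each is a convex combination of at most $d+1$ points $(1-a)y+aq'$, with $y\in\mathcal C_{t_1-1}$ and $q'\in Q$. Let $\mathcal Y$ be the set of candidates $y$ used in this way. It has at most $(d+1)^2$ elements and is the same for every day of the epoch.

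Each point $(1-a)y+aq'$ differs from $y$ by an element of $a(Q-Q)$. Lemma III.2, followed by Lemma III.3 with $x^0=x_t$, gives
$$
g_t\le n\Big(\varepsilon+\max_{y\in\mathcal Y}\|F_t(y)-x_t\|\Big).
$$
Use this bound for $t<t_1$, and use $g_{t_1}\le1$. The Cauchy–Schwarz inequality and (7) give
$$
\sum_{t=t_0}^{t_1}g_t\le1+n\varepsilon T'+n\sqrt{T'\sum_{y\in\mathcal Y}V_{t_1-1}(y)}\le1+n\varepsilon T'+2n(d+1)\sqrt{bT'} .
$$
Summing over epochs, we obtain
$$
\begin{aligned}
\sum_{t\le T}g_t&\le I+n\varepsilon T+2n(d+1)\sqrt{bIT}\\
&\le7d\Lambda+1+2(d+1)\sqrt{14d\Lambda}+15\,d(d+1)\Lambda\,n\sigma\sqrt T .
\end{aligned}
$$
The complement of $\mathcal G$ adds at most $1$ to the expectation. Since $\Lambda\ge3$ and $4d\le(d+1)^2$, it follows that
$$
\mathbb E\sum_{t\le T}g_t\le(d+1)^2\Lambda\,\big(15\,n\sigma\sqrt T+5\big). \tag{8}
$$

*Step 4: From prediction to regret.* On $\mathcal G$, the candidate $y^*$ is always available in line 2. Together with Lemma III.2, this gives
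$$
J_t(\Psi_t,y_t)\le J_t^*(y^*)+L\varepsilon\le J_t^*(q)+2L\varepsilon .
$$
Outside $\mathcal G$ we still have $J_t(\Psi_t,y_t)\le J_t^*(q)+L$.

The sum in (5) is the conditional expectation of $g_t$, given the past and that day's instance. Therefore
$$
R_T\le2LNB\;\mathbb E\sum_{t\le T}g_t+3L\varepsilon T+L .
$$
Substituting (8) and $N=2(d+1)^2$ completes the proof. ∎

**Remark III.8** *(Scope and practical considerations):*

1. The bound involves no separation between equilibria and no lower bound on $\pi$. The number of states enters only through $d$ and $B$.
2. With exact counts, as in [1], the regret is $O(\log(T/\omega))$, even if no instance is ever repeated.
3. The theorem concerns the cost of learning and says nothing about running time. The bound on $|\mathcal N|$ is exponential in $d$. Line 2 requires near-optimal signalling for a known prior, which is NP-hard in general [5]. •

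## IV. Optimality and extensions

### A. A lower bound

**Theorem IV.1** *(Square-root regret is unavoidable):* Let $d\ge1$, $\sigma>0$ and $T\ge64d\sigma^2$. Let the objective be total travel time, and let the noise be independent $N(0,\sigma^2)$ on each edge. There are a five-edge network with affine costs and $d+1$ states, and a set $Q$ of dimension $d$ with $B\le9/4$, with the following property. For every policy, some $q\in Q$ and some sequence of true distributions give
$$
R_T\ge\sigma\sqrt{dT}/30 .
$$
For $d=1$ the instance is the same on every day.

*Proof.* Use the network of Example II.2 with states $0,\dots,d$, where $h_0=2$ and $h_1=\dots=h_d=0$. Formula (3) still holds. Let $Q$ consist of the priors proportional to $(1,\nu_1,\dots,\nu_d)$ with $\nu\in[2,3]^d$. On a day of *type* $i$, states $0$ and $i$ each have true probability $\frac12$.

*Step 1: The regret of one day.* On a day of type $i$, a signal $\phi$ contributes
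$$
\tfrac12\big[\phi_i(\beta+4\beta^2)+\phi_0(3\beta+4\beta^2)\big] \tag{9}
$$
to $J-6$. We ignore signals with $\phi_0=\phi_i=0$. Setting the other entries of $\phi$ to zero can only decrease $\beta$. It gives $\beta=(1-\eta)_+/(4(1+\eta))$, where $\eta=\phi_0/(\nu_i\phi_i)\in[0,\infty]$.

With this value of $\beta$, expression (9) exceeds $\frac14(\phi_i-\phi_0/\nu_i)$ by
$$
\phi_0(1-\eta)\,\frac{\nu_i-1}{\nu_i}\,\frac{2+\eta}{4(1+\eta)^2}\quad\text{if }\eta\le1,
\qquad\qquad
\frac{\phi_0}{4\nu_i}\Big(1-\frac1\eta\Big)\quad\text{if }\eta\ge1 .
$$
In both cases the excess is at least $\frac{\phi_0}{12}(1-\min\{\eta,1/\eta\})$.

Over the signals of any scheme, the terms $\frac14(\phi_i-\phi_0/\nu_i)$ sum to $\frac14(1-1/\nu_i)$. The scheme of Example II.2, with all other states revealed, has no excess and is therefore optimal. Hence the regret of $\Phi$ on this day is at least
$$
G_i(\Phi,\nu_i)=\frac1{12}\sum_u\phi_0^u\big(1-\min\{\eta_u,1/\eta_u\}\big).
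$$

Let $0<\delta\le1$. Changing $\nu_i$ from $2$ to $2+\delta$ divides each $\eta_u$ by $1+\delta/2$. For at least one of the two values, $\min\{\eta_u,1/\eta_u\}\le(1+\delta/2)^{-1/2}\le1-\delta/6$. Since $\sum_u\phi_0^u=1$,
$$
G_i(\Phi,2)+G_i(\Phi,2+\delta)\ge\delta/72\qquad\text{for every }\Phi. \tag{10}
$$

*Step 2: The information in one day.* Changing $\nu_i$ in this way moves $p_0$ by at most $\delta a_i$, where
$$
a_i=\frac{\phi_0\phi_i}{\big(\phi_0+2\sum_{j\ge1}\phi_j\big)^2},\qquad \sum_{i\ge1}a_i\le\frac18 .
$$
The bridge flow moves by at most $\delta a_i/2$, and each other edge flow moves by half as much. The Kullback–Leibler divergence between the two laws of the counts is thus at most $\delta^2a_i^2/(4\sigma^2)$. Its sum over $i$ is at most $\delta^2/(256\sigma^2)$.

*Step 3: Averaging.* We use Assouad's method [24]. Take $\delta=8\sigma\sqrt{d/T}\le1$. Draw $\nu$ uniformly from $\{2,2+\delta\}^d$, and draw the types independently and uniformly. Let $P_\nu$ be the law of the whole interaction, and let $\nu^{(i)}$ be $\nu$ with coordinate $i$ switched.

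By the chain rule and Step 2, $\sum_i\mathrm{KL}(P_\nu\|P_{\nu^{(i)}})\le d/4$. By Pinsker's and Jensen's inequalities, the total variation distances $\mathrm{TV}(P_\nu,P_{\nu^{(i)}})$ average at most $8^{-1/2}$ over $i$.

Let $\Phi_t^i$ be the scheme the policy would choose on day $t$ if that day had type $i$. By (10),
$$
\mathbb E_\nu G_i(\Phi_t^i,\nu_i)+\mathbb E_{\nu^{(i)}}G_i(\Phi_t^i,\nu_i^{(i)})\ge\frac\delta{72}\big(1-\mathrm{TV}(P_\nu,P_{\nu^{(i)}})\big).
$$
Average over $\nu$ and $i$, and sum over $t$. The mean regret is at least $T\delta(1-8^{-1/2})/144\ge\sigma\sqrt{dT}/30$. Some $\nu$ and some sequence of types attain at least this mean. ∎

In this construction $n$, $L$ and $B$ are bounded by absolute constants, and $\log(1/\omega)=O(\log T)$. So for fixed $d$ and $\sigma>0$, Theorem III.7 is optimal up to one factor of $\log T$.

### B. Unknown state distribution and several origins

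**Corollary IV.2** *(Unknown true distribution):* Suppose $\pi$ is the same on every day but is not announced, and the TIS sees the realized states. Use the empirical distribution $\hat\pi$ of past states in line 2 of Algorithm 1, with an arbitrary $\hat\pi$ on the first day. Then the bound of Theorem III.7 increases by at most $2L(1+\sqrt{mT})$.

*Proof.* Only line 2 uses $\pi$. In each state, the costs of any two pairs of a scheme and a prior differ by at most $L$. So the first display in Step 4 acquires an extra term of at most $L\|\hat\pi-\pi\|_1$. This is at most $2L$ on the first day. After $t$ observations its expectation is at most $L\sqrt{m/t}$. Summing over days proves the claim. ∎

With several origin–destination pairs, or in any nonatomic congestion game with unit total demand, the feasible loads form a polytope $X=\{x:Ax\ge h\}\subset[0,1]^n$. The equilibrium $x=F(w)$ is characterized by $\langle C^w(x),x'-x\rangle\ge0$ for all $x'\in X$.

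**Proposition IV.3** *(General congestion games):* For every matrix $A$ there is a constant $M\ge n$ with the following property. If all instances have feasible sets $\{x:Ax\ge h\}\subset[0,1]^n$, with $h$ allowed to vary, then Theorem III.7 holds with $M$ in place of $n$. The same replacement is made in $\varepsilon$, in (2) and in the algorithm.

*Proof.* The network structure was used only in Lemma III.1, so it suffices to prove that lemma with $M$ in place of $n$.

Let $\mathcal A$ consist of the nonzero rows of $A$ and the coordinate vectors. The hyperplanes orthogonal to these vectors divide $\mathbb R^n$ into finitely many pointed polyhedral cones. Normalize the generators $\chi$ of their extreme rays by $\|\chi\|=1$. Let $\tau\in(0,1]$ be the smallest nonzero value of $|\langle\alpha,\chi\rangle|/\|\alpha\|_1$ over these generators and $\alpha\in\mathcal A$. Put $M=n/\tau$.

Suppose $\|x-x^0\|>Mr$. Write $x-x^0$ as a sum of at most $n$ terms $\mu\chi$, using generators of the smallest cone that contains it. Some term has $\mu>r/\tau$. Whenever $\langle\alpha,\chi\rangle\ne0$, the number $\langle\alpha,x-x^0\rangle$ has the same sign and has absolute value greater than $r\|\alpha\|_1$. For coordinate vectors this is (a).

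Now let $x'\in X$ with $\|x'-x^0\|\le r$. Then $\langle\alpha,x-x'\rangle$ also has that sign. So every row of $A$ with $\langle\alpha,\chi\rangle>0$ is slack at $x$, and every row with $\langle\alpha,\chi\rangle<0$ is slack at $x'$. Hence $-\chi$ is a feasible direction at $x$, and $\chi$ is one at $x'$. The equilibrium inequalities give (b) and (c). ∎

We do not claim that $M$ is polynomial in $n$ in this generality.

## V. Conclusions

Consider drivers with a fixed common prior from a known convex set with bounded likelihood ratios. On single origin–destination networks with affine or BPR costs, not knowing that prior costs the TIS $O((\sigma\sqrt T+1)\log T)$ in total. This holds even when conditions change daily, and under noise no policy improves the rate by more than the logarithm. Approximate convexity lets noisy counts exclude large sets of priors, and the ladder ensures that sustained losses produce such exclusions.

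Several questions remain. Our bounds leave a gap between $\sqrt d$ and $d^4$, and we do not know whether the linear dependence on $B$ is necessary. An efficient implementation, given an oracle for the known-prior problem, would also be valuable. Regret guarantees for private signals or for drivers with different priors are not covered here.
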